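# A Sampling Theorem for the Approximates of Convex Functions

Claude

*Autonomous unpublished manuscript*

The approximate of order $p$ that Attouch and Wets attach to a convex function is sampled on a product of two arbitrarily coarse nets. A nonzero Banach space has an equivalent norm for which all such samples obey an exact inversion formula if and only if it is superreflexive and $p\ne2$. We also find the admissible orders for infinite-dimensional $L^q$ spaces, $1<q<\infty$, and, in finite dimensions, the lattices that determine the nondegenerate convex functions.

Throughout, $X\neq\{0\}$ is a real Banach space, $\Gamma_0(X)$ is its set of proper lower semicontinuous convex functions, and $f^*$ is the conjugate of $f$. Given $\lambda>0$ and $1<p<\infty$, we write

$$k(u):=\frac1{p\lambda}\|u\|^p,\qquad k^*(s)=\frac1{p'\lambda'}\|s\|^{p'},$$

with $1/p+1/p'=1$ and $\lambda'=\lambda^{-p'/p}$. In [3], Attouch and Wets study the approximate of order $p$ with parameter $\lambda$ and slope $v$,

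$$f^\#(x,v):=\inf_{y\in X}\,[f(y)+k(y-x)-\langle v,y-x\rangle].$$

Their distance $d^{\#;p}_{\lambda,\rho}(f,g)$ is the supremum of $|f^\#-g^\#|$ over $\|x\|,\|v\|\le\rho$. It makes conjugation an isometry on reflexive spaces, and it was designed for practical use. Each value of $f^\#$, however, costs one minimization. Can $x$ and $v$ be confined to a fixed grid, say to the integer points, without losing anything?

One expects a loss. The Moreau–Yosida approximate $f^\#(\cdot,0)$, sampled on a lattice, does not determine $f$. Also, $f^\#$ is the min-plus counterpart of a short-time Fourier transform, and a lattice carries a Gabor frame only if it is dense enough [11]. Yet in a Hilbert space, for every $p\neq2$, the function $f$ is recovered exactly from any grid, however coarse. Our main result, Theorem 6, says that up to renorming this characterizes superreflexivity. Theorem 7 treats the usual norm of $L^q$. Theorem 10 treats lattices in finite dimensions, for every norm and every order. Theorem 13 returns to the distances.

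The closest earlier work belongs to generalized conjugacy. Dolecki and Kurcyusz [8] represent lower semicontinuous functions as suprema of functions $c-\beta\|\cdot-x\|^p$, where both $x$ and $\beta$ vary freely. Akian, Gaubert, and Kolokoltsov [1] express the invertibility of a general conjugacy through coverings by subdifferentials, and Propositions 2 and 3 below are elementary criteria in that spirit. For max-plus finite elements [2], and for the recovery of convex functions from point values [5], one has errors that decrease as the samples become denser. Here the mesh and $\lambda$ are both fixed, and distant samples take the place of dense ones.

DEFINITION 1. A subset of a Banach space is a *net* if, for some $r$, it meets every closed ball of radius $r$. A *grid* is a product $A\times B$ of a net in $X$ and a net in $X^*$. A nonempty set $S\subset X\times X^*$ is a *sampling set* if, for all $f\in\Gamma_0(X)$ and $y\in X$,

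$$f(y)=\sup_{(x,v)\in S}\,[f^\#(x,v)-k(y-x)+\langle v,y-x\rangle].\tag{1}$$

The inequality $\ge$ in (1) always holds. The other one is governed by the functions

$$K(u,s):=k(u)+k^*(s)-\langle s,u\rangle\ge0,\qquad K_S(y,w):=\inf_{(x,v)\in S}K(y-x,v-w).$$

Indeed, if $\ell$ is affine with slope $w\in X^*$, then $\ell^\#(x,v)=\ell(x)-k^*(v-w)$, so that

$$\ell^\#(x,v)-k(y-x)+\langle v,y-x\rangle=\ell(y)-K(y-x,v-w).\tag{2}$$

PROPOSITION 2. *Suppose $S\subset X\times X^*$ is nonempty. Then the following are equivalent:*

(a) *$S$ is a sampling set;*

(b) *$\sup_S(f^\#-g^\#)=\sup_{\operatorname{dom}g}(f-g)$ for all $f,g\in\Gamma_0(X)$;*

(c) *for $f,g\in\Gamma_0(X)$, $f^\#\le g^\#$ on $S$ implies $f\le g$;*

(d) *$K_S\equiv0$.*

*Proof.* Under (a), $f\le g+c$ if and only if $f^\#\le g^\#+c$ on $S$. This is (b), and (b) implies (c). Assume (c). Let $g$ be the indicator of $\{y\}$ and $f:=\langle w,\cdot-y\rangle+K_S(y,w)$. By (2), $f^\#\le g^\#$ on $S$, and thus $K_S(y,w)=f(y)\le0$. Finally, under (d), identity (2) shows that the right side of (1) majorizes every continuous affine minorant of $f$, which gives (a). ∎

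Condition (d) is self-dual. When $X$ is reflexive, $S$ is therefore a sampling set for $(X,p,\lambda)$ exactly when its transpose $S^t:=\{(v,x)\mid(x,v)\in S\}$ is one for $(X^*,p',\lambda')$.

For reflexive $X$ and $f\in\Gamma_0(X)$, the infimum defining $f^\#(x,v)$ is attained at some $y$. The sum rule then gives $w\in\partial f(y)$ with $v-w\in\partial k(y-x)$. We call $(y,w)$ an *optimal pair* for $f$ at $(x,v)$. It lies in $(x,v)+G$, where

$$G:=\{(u,-s)\mid s\in\partial k(u)\}.$$

We say that $f$ is *nondegenerate* if $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have interior points. A set $S$ is *determining* if two nondegenerate functions in $\Gamma_0(X)$ are equal whenever their approximates agree on $S$. Sampling sets are determining.

PROPOSITION 3. *Suppose $X$ is reflexive. Then $S$ is determining if and only if $S+G$ is dense in $X\times X^*$.*

*Proof.* Let $S+G$ be dense, and let $f,g$ be nondegenerate with $f^\#=g^\#$ on $S$. Apply (2) to $\ell=\langle w,\cdot\rangle-f^*(w)\le f$, for $w\in\operatorname{dom}f^*$. This gives

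$$g(y)+f^*(w)\ge\langle w,y\rangle\qquad\text{for }(y,w)\in S+G.$$

The inequality extends by continuity to the interior of $\operatorname{dom}g\times\operatorname{dom}f^*$. By convexity it extends along segments to the whole product. Hence $g\ge f$, and likewise $f\ge g$.

Now let $S+G$ miss a neighborhood of $(y_0,w_0)$. The approximate of $f(\cdot-y_0)+\langle w_0,\cdot\rangle$ is $f^\#(x-y_0,v-w_0)+\langle w_0,x\rangle$. So we may translate $S$ and assume that $S+G$ contains no $(y,w)$ with $\|y\|,\|w\|\le\eta$. Take $f:=\frac12\|\cdot\|^2$ and $g:=\max(f,\frac12\eta^2)$. An optimal pair for $f$ at a point of $S$ has $\|w\|=\|y\|$. Therefore $\|y\|>\eta$ and $g(y)=f(y)$. It follows that $f^\#=g^\#$ on $S$. ∎

The positive results for grids rest on a simple mechanism. Where $k$ is very convex, rounding the slope to a coarse net hardly moves the minimizer. Write $\Delta k(u,e):=k(u+e)+k(u-e)-2k(u)$, and consider the condition

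(C) for all $\varepsilon,M,R>0$ there is a closed ball of radius $R$ such that $\Delta k(u,e)\ge M$ whenever $u$ is in that ball and $\|e\|=\varepsilon$.

PROPOSITION 4. *Suppose $k$ satisfies* (C) *and $S=A\times B$ is a grid. Then* (1) *holds for every proper lower semicontinuous $f$, convex or not, such that $f\ge-\alpha(1+\|\cdot\|)$ for some $\alpha$.*

*Proof.* Let $r$ be a radius that serves for both nets. Fix $y$ and a real number $c<f(y)$. By semicontinuity and the lower bound, there is $L>0$ with $f(y+h)\ge c-L\|h\|$ for all $h$.

Given $\varepsilon\in(0,1]$, use (C) with $M=2\varepsilon(L+r)$ and $R=r+1$. Choose $x\in A$ so that $u:=y-x$ is within $r$ of the center of the ball. Then choose $s\in\partial k(u)$, and $v\in B$ with $\|v-s\|\le r$. The function

$$b(h):=k(u+h)-k(u)-\langle s,h\rangle$$

is convex and nonnegative, and $b(0)=0$. If $\|h\|=2\varepsilon$, then

$$b(h)\ge b(h)-2b(h/2)=\Delta k(u+h/2,h/2)\ge M.$$

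Consequently $b(h)\ge(L+r)(\|h\|-2\varepsilon)$ for all $h$. The bracket in (1) equals

$$\inf_h\,[f(y+h)+b(h)+\langle s-v,h\rangle]\ge c-2\varepsilon(L+r).$$

Let $\varepsilon\downarrow0$, and then $c\uparrow f(y)$. ∎

To verify (C), observe that for $1<\theta<p$ the kernel $k$ is a convex function of $Q:=\|\cdot\|^\theta$. The tangent line inequality gives

$$\Delta k(u,e)\ge\frac{\|u\|^{p-\theta}}{\theta\lambda}\,\Delta Q(u,e).\tag{3}$$

The negative results are harder, because a bad grid must keep $K$ away from zero at all locations at once. The tool is a pair of 1-Lipschitz convex functions that overtake each other in every ball of a fixed radius, throughout an arbitrarily large region. Alternate generations of a tree were used by Cepedello Boiso [7] to produce Lipschitz functions that are far from differences of convex functions. Here the oscillating function must itself be such a difference, and this calls for more special trees.

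We use the following classical facts.

- A space is superreflexive if every Banach space finitely representable in it is reflexive. This holds for $X$ if and only if it holds for $X^*$. In that case there is an equivalent norm that is uniformly convex and has a uniformly convex dual norm [9].
- In a nonreflexive space $Z$ there are sequences $z_i$ and $z_j^*$ in the unit balls of $Z$ and $Z^*$ such that $\langle z_j^*,z_i\rangle$ is $\frac12$ for $j\le i$ and $0$ for $j>i$ [12].
- After passing to a subsequence, $\|\sum\alpha_iz_{n_i}\|$ has a limit as $n_1<n_2<\cdots$ tend to infinity, for every finite list of scalars $\alpha_i$ [6].

PROPOSITION 5. *Suppose $X$ is not superreflexive, and $(E,F)$ is either $(X,X^*)$ or $(X^*,X)$. Then there is $R>0$ with the following property. For every $T\ge1$ there are a finite rooted tree and vectors $c_I$ in the unit ball of $E$, indexed by its nodes, such that, with $d(I)$ the depth of $I$ and*

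$$\psi_j(v):=\max_{d(I)\equiv j\ (\mathrm{mod}\ 2)}\,[\langle v,c_I\rangle-3d(I)],\qquad j=0,1,$$

*every $v\in F$ with $\|v\|\le T$ is, for each $j$, within $R$ of a point $v'$ at which $\psi_j(v')\ge\psi_{1-j}(v')+2$.*

*Proof.* Write $H\succeq J$ if $H$ is $J$ or a descendant of $J$. The root has depth $0$. Fix an integer $m\ge T+2$. We shall construct a tree with all leaves at depth $m$, vectors $c_I$, and elements $u_J\in F$ with $\|u_J\|\le C$, where $C$ does not depend on $T$, such that:

(i) $\langle u_J,c_H\rangle=1$ if $H\succeq J$, and $\langle u_J,c_H\rangle\le\frac12$ otherwise;

(ii) if $\|v\|\le T$ and $I$ is not a leaf, then $I$ has a child $J$ such that $\langle v,c_J\rangle\ge\langle v,c_I\rangle-2$ and the numbers $\langle v,c_H\rangle$, $H\succeq J$, lie in an interval of length $1$.

Let us first see that this suffices. Given $v$ and $j$, let $I$ maximize $a(I):=\langle v,c_I\rangle-3d(I)$ over all nodes. Comparison with the root gives $3d(I)\le2T$, so $d(I)\le m-2$. Take $J$ from (ii). If $d(J)\not\equiv j$, replace $J$ by one of its children. Then $a(J)\ge a(I)-9$, and $a(H)\le a(J)-2$ for the proper descendants $H$ of $J$.

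Pass from $v$ to $v':=v+22u_J$. This adds $22$ to $a(H)$ when $H\succeq J$, and at most $11$ otherwise. So $J$ now exceeds every other node by at least $2$, and we can take $R=22C$.

For the construction, take a nonreflexive $Z$ finitely representable in $E$, with $z_i$ as above. The limits of $\|\sum\alpha_iz_{n_i}\|$ define a norm $\|\sum\alpha_ie_i\|$ on finitely supported sequences. It is unchanged when the $e_i$ are replaced by a subsequence, and

$$\|e_i\|\le1,\qquad\Big|\sum_{i\ge j}\alpha_i\Big|\le2\Big\|\sum\alpha_ie_i\Big\|.\tag{4}$$

Each finite-dimensional subspace of this space embeds in $E$ by a map of norm at most $1$ whose inverse has norm at most $2$. A functional on a finite-dimensional subspace of $E$ is induced by an element of $F$ of at most twice its norm, by the Hahn–Banach theorem or Helly's lemma. It is therefore enough to obtain (i) and (ii) in a finite-dimensional subspace of $\operatorname{span}(e_i)$ and its dual. This costs a factor $4$ in $C$.

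Set $h_l:=e_{2l}-e_{2l-1}$ and $\sigma_L:=\|h_1+\dots+h_L\|$. We use the standard alternative for such sequences, which comes from [6].

*Case 1: $\inf_L\sigma_L/L=0$.* Choose $L$ with $T\sigma_L<L$, and an integer $b\ge2TL$. The root is the interval $\{1,\dots,b^m\}$. The children of a node are obtained by cutting it into $b$ equal intervals. Let $c_I$ be the average of the $e_i$, $i\in I$. Let $\langle u_J,e_i\rangle$ be $1$ for $i\in J$ and $0$ otherwise. Then $\|u_J\|\le4$ by (4), and (i) is clear.

For (ii), call a child of $I$ bad if it contains indices $i<i'$ with $|\langle v,e_{i'}-e_i\rangle|>1$. If there were $2L$ bad children, $L$ of these differences would have the same sign. Adding them would give $L<T\sigma_L$. So fewer than $2L$ children are bad. Among the others, let $J$ maximize $\langle v,c_J\rangle$. Since $c_I$ is the average over all children,

$$\langle v,c_I\rangle\le\langle v,c_J\rangle+2T\cdot\frac{2L}b\le\langle v,c_J\rangle+2.$$

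As $J$ is not bad, (ii) follows.

*Case 2: $\sigma_L\ge\delta L$ for all $L$, with $\delta>0$.* Deleting a term from $\sum\alpha_lh_l$ does not increase its norm. To see this, shift the later terms far to the right. Replace the $h_l$ in question by $e_{i+1}-e_i$ for $N$ consecutive values of $i$, and average. The average telescopes, and we let $N\to\infty$.

If $\alpha_1,\dots,\alpha_n\ge0$, add $N$ successive shifts of $\sum\alpha_lh_l$ and delete the terms at both ends. This gives $N\|\sum\alpha_lh_l\|\ge\sigma_{N-n+1}\sum\alpha_l$. Let $N\to\infty$. For general coefficients, keep only the positive or only the negative ones. We obtain

$$\Big\|\sum\alpha_lh_l\Big\|\ge\frac\delta2\sum|\alpha_l|.$$

Put $x_l:=h_l/2$. The nodes will again be finite sets of integers. Let $c_I$ be the average of the $x_l$, $l\in I$, and let $\langle u_J,x_l\rangle$ be $1$ for $l\in J$ and $0$ otherwise. On the span of the $x_l$ we have $\|u_J\|\le4/\delta$.

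Let $\gamma:=1/(8T^2)$. We claim that for each $n\ge2$ there are $N\ge2n$ and a family of $n$-element subsets of an $N$-element set with two properties. Two members share at most one point, and every set of at least $\gamma N$ points contains a member.

The claim follows from the deletion method [10]. Let $\beta:=(\gamma/2)^n$, and draw $\lceil8/\beta\rceil N$ subsets of size $n$ uniformly and independently. For large $N$, a given set of at least $\gamma N$ points contains each draw with probability at least $\beta$. By Chernoff's inequality, it contains fewer than $4N$ draws with probability at most $e^{-N}$. There are at most $2^N$ such sets. On the other hand, the expected number of pairs of draws sharing two or more points stays bounded as $N\to\infty$. So with probability tending to $1$, each of those sets contains at least $4N$ draws and there are fewer than $N$ such pairs. Deleting these pairs proves the claim.

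Give the leaves size $2$, and use the claim to fix the sizes at depths $m-1,\dots,0$ in turn. The children of each node are then chosen to form such a family in it. If $H$ is a proper ancestor of $J$, then $|H\cap J|\le|H|/2$. If $H$ and $J$ are incomparable, then $|H\cap J|\le1\le|H|/2$. This proves (i).

For (ii), divide $I$ into at most $4T$ classes according to the integer part of $\langle v,x_l\rangle$. The classes with fewer than $\gamma|I|$ points together contain at most $|I|/(2T)$ points. Take the highest of the remaining classes, and let $\mu$ be the maximum of $\langle v,x_l\rangle$ on it. Then $\langle v,c_I\rangle\le\mu+1$. This class contains a child $J$, on which all values lie in $[\mu-1,\mu]$. This proves (ii). ∎

THEOREM 6. *Suppose $\lambda>0$ and $1<p<\infty$. Then $X$ has an equivalent norm for which every grid is a sampling set if and only if $X$ is superreflexive and $p\ne2$.*

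*On a superreflexive space, one norm serves for all $\lambda$ and all $p\neq2$. For this norm, $k$ satisfies* (C) *when $p>2$, and $k^*$ satisfies* (C) *when $p<2$.*

*Proof.* Let $X$ be superreflexive. Renorm a closed hyperplane $Y$ so that $Y$ and $Y^*$ are uniformly convex. Give $X=\mathbb R\times Y$ the norm $(t^2+\|y\|^2)^{1/2}$, and let $Q$ be its square. Then $\Delta Q((t,y),e)$ does not depend on $t$. By uniform convexity, it has a positive lower bound for $\|y\|\le R$ and $\|e\|=\varepsilon$. If $p>2$, inequality (3) gives (C), with balls centered at $(t,0)$ for large $t$. Proposition 4 then applies. The dual norm has the same form, so the case $p<2$ follows by transposition.

For the converse, take any norm, and assume that $p=2$ or that $X$ is not superreflexive. We shall find nets $A,B$ with $\inf_{A\times B}K>0$. Then the grid $S=(-A)\times B$ has $K_S(0,0)>0$, and it is not a sampling set.

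The function $K$ treats its two variables alike. We may thus regard it as a function on $E\times F$, where $(E,F)$ is $(X,X^*)$ or $(X^*,X)$, and assume that the exponent on $E$ is $p\ge2$. Rescaling $F$, we may also assume $\lambda=1$. With $\tau(v):=\|v\|^{1/(p-1)}$,

$$K(x,v)\ge\int_{\tau(v)}^{\|x\|}\big(t^{p-1}-\tau(v)^{p-1}\big)\,dt\ge\frac1p\,\big|\,\|x\|-\tau(v)\big|^p.\tag{5}$$

If $p=2$, take $A:=\{x\mid\|x\|\in\mathbb Z\}$ and $B:=\{v\mid\|v\|\in\frac12+\mathbb Z\}$.

Now let $X$ be nonsuperreflexive. We select the points of $A$ by maximizing $k$ over translates of a tree, and we record the parity of the maximizing node in the norm of the point. For each $n\in\{30,60,90,\dots\}$, take the tree of Proposition 5 with $T=(n+15)^{p-1}$, and put

$$\Phi(x):=\max_I\,[k(x+c_I)-3d(I)].$$

For each unit vector $z\in E$ there is, by continuity, $t\in[n-1,n+1]$ with $\Phi(tz)=n^p/p$. Let $I$ be a maximizing node, and let $j\in\{0,1\}$ be the parity of $d(I)$. The point $x:=tz+c_I$ satisfies $n\le\|x\|\le n+2$. Put $\kappa:=1+10j/n$, and place $\kappa x$ in a set $A_{n,j}$. Then

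$$n+10j\le\|\kappa x\|\le n+10j+3,\qquad\|\kappa x-nz\|\le13.$$

Hence the union $A$ of all the $A_{n,j}$ is a net.

Let $W_{n,j}$ be the set of $v\in F$ such that $K(a,v)\le1$ for some $a\in A_{n,j}$, and let $W$ be the union of these sets. By (5), $\tau$ maps $W_{n,j}$ into $[n+10j-2,\,n+10j+5]$. These intervals are at mutual distance at least $3$. A ball contained in $W$ is connected, so it lies in a single $W_{n,j}$.

Let $v\in W_{n,j}$, say $K(\kappa x,v)\le1$ with $x=tz+c_I$ as above. By homogeneity, $\tilde v:=\kappa^{1-p}v$ satisfies $K(x,\tilde v)\le1$. Since $K(tz+c_H,\tilde v)\ge0$, we have for every node $H$

$$\langle\tilde v,c_H-c_I\rangle\le k(tz+c_H)-k(x)+1\le3d(H)-3d(I)+1.$$

Thus $\psi_{1-j}(\tilde v)\le\psi_j(\tilde v)+1$, and also $\|\tilde v\|\le T$. The factor $\kappa\le2$ depends only on $n$ and $j$. By Proposition 5, $\kappa^{1-p}W_{n,j}$ contains no closed ball of radius $R$. Therefore $W$ contains no closed ball of radius $2^{p-1}R$. So $B:=F\setminus W$ is a net, and $K>1$ on $A\times B$. ∎

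For a prescribed norm, more orders than $p=2$ may have to be excluded.

THEOREM 7. *Suppose $X=L^q(\mu)$ is infinite dimensional, $1<q<\infty$, and $\lambda>0$. Then every grid is a sampling set if and only if*

$$p>\max(2,q)\qquad\text{or}\qquad p<\min(2,q).$$

*For all other $p$, some grid is not even determining.*

*Proof.* Let $\theta:=\max(2,q)$ and $Q:=\|\cdot\|^\theta$. The uniform convexity inequalities of $L^q$ (see [4]) give $\Delta Q(u,e)\ge2\min(1,q-1)\|e\|^\theta$. By (3), $k$ satisfies (C) if $p>\theta$. In the same way, $k^*$ satisfies (C) if $p<\min(2,q)$. This proves sufficiency, in any dimension.

For the remaining $p$, we construct a grid $S$ such that $S+G$ is not dense, and apply Proposition 3. Transposing and rescaling, we may assume $2\le p\le q$ and $\lambda=1$. Split the measure space so that $X$ is the $\ell^q$-sum of a sequence of nonzero spaces. Denote components by subscripts. If $u\ne0$ and $s\in\partial k(u)$, then equality in Hölder's inequality gives

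$$\|u\|=\tau(s),\qquad\|u_i\|=\|u\|^\beta\|s_i\|^{1/(q-1)},\qquad\beta:=\frac{q-p}{q-1}\in[0,1),$$

with $\tau$ as in (5).

Let $B$ consist of the finitely supported $v\in X^*$ whose last nonzero component has norm $4^{q-1}+1$ and has an index $i(v)$ of the same parity as $\lfloor\tau(v)\rfloor$. This is a net. Indeed, we can truncate any vector and append such a component, and the resulting norm does not depend on the index chosen.

For $j=0,1$, let $U_j$ be the set of $u$ such that some $s\in\partial k(u)$ is within $\frac18$ of some $v\in B$ with $i(v)\equiv j$. For such $u$ and $v$ we have $\|u\|\ge1$ and $|\,\|u\|-\tau(v)|\le\frac18$. Moreover,

$$\|u_i\|\ge4\|u\|^\beta\ \text{ for }i=i(v),\qquad\|u_i\|\le\|u\|^\beta\ \text{ for }i>i(v).$$

Suppose $(u,v)$ and $(u',v')$ are two such pairs, with $i(v)>i(v')$ and $\|u-u'\|\le1$. Then $\|u'\|\le2\|u\|$, and the component of index $i(v)$ gives $\|u-u'\|\ge2\|u\|^\beta\ge2$, which is absurd. So $U_0$ and $U_1$ are at distance at least $1$.

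Let $W_j$ be the sum of $U_j$ and the closed ball of radius $\frac18$. A ball contained in $W_0\cup W_1$ lies in one $W_j$, by connectedness. No point of $W_j$ has its norm in $j+\frac32+2\mathbb Z$, so $W_j$ contains no closed ball of radius $2$. Hence $A:=X\setminus(W_0\cup W_1)$ is a net. By construction, for $S=(-A)\times B$ the set $S+G$ contains no $(y,w)$ with $\|y\|,\|w\|\le\frac18$. ∎

*Remark 8.* The necessity of superreflexivity in Theorem 6 concerns formula (1), or equivalently the possibility of deciding $f\le g$ by comparing samples. We do not claim it for the mere injectivity of $f\mapsto f^\#|_S$. Nor do we characterize all the norms for which every grid is a sampling set.

In finite dimensions the natural sets to use are lattices, that is, discrete subgroups $\Lambda$ of full rank in $X\times X^*$. The answer then becomes arithmetic. Let $\Lambda^\circ$ be the set of $(a,b)\in X^*\times X$ such that $\langle a,x\rangle+\langle v,b\rangle\in\mathbb Z$ for all $(x,v)\in\Lambda$.

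DEFINITION 9. The lattice $\Lambda$ is *resonant* if there is a finite set $\Xi\subset\Lambda^\circ\setminus\{0\}$ such that, whenever $s\in\partial k(u)$, some $(a,b)\in\Xi$ satisfies

$$\langle a,u\rangle=\langle s,b\rangle\quad(\text{if }p=2),\qquad\langle a,u\rangle=\langle s,b\rangle=0\quad(\text{if }p\ne2).\tag{6}$$

Dilating $\Lambda$ does not affect resonance.

THEOREM 10. *Suppose $X$ is finite dimensional, with any norm, $\lambda>0$, and $1<p<\infty$. Then a lattice is determining if and only if it is not resonant.*

*Proof.* Let $\pi$ be the projection onto the torus $(X\times X^*)/\Lambda$. By Proposition 3, we must decide when $\pi(G)$ is dense. For $s\in\partial k(u)$, let $H_{u,s}$ be the closure of $\pi(\mathbb R(u,-s))$ if $p=2$, and of $\pi(\mathbb Ru\times\mathbb Rs)$ if $p\neq2$. Condition (6) says that the character $(a,b)$ is trivial on the group $H_{u,s}$.

These groups cover $\pi(G)$. We check that they lie in its closure. For $p=2$ this is clear, since $G$ is a union of lines through the origin. Let $p>2$. The set $G$ contains the curve $(tu,-t^{p-1}s)$, $t>0$. In a compact group, the times at which a one-parameter subgroup comes close to one of its own points have bounded gaps. So, given $\alpha,\beta\in\mathbb R$, the point $\pi(tu,0)$ stays as close as we wish to $\pi(\alpha u,0)$ on intervals $[t_n,t_n+\delta]$, with $\delta>0$ fixed and $t_n\to\infty$. Since $(t_n+\delta)^{p-1}-t_n^{p-1}\to\infty$, one of these intervals contains a $t$ for which $\pi(0,-t^{p-1}s)$ is equally close to $\pi(0,\beta s)$. For $p<2$, exchange the two variables.

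If $\Lambda$ is resonant, the groups $H_{u,s}$ lie in finitely many proper closed subgroups, and their union is not dense. The converse is a known finiteness property of tori (compare [13]), which has a short proof. If the union is not dense, some smooth function $\varphi$ of mean $1$ vanishes on it. Choose a finite $\Xi\subset\Lambda^\circ\setminus\{0\}$ such that the sum of $|\hat\varphi|$ outside $\Xi\cup\{0\}$ is less than $1$. The mean of $\varphi$ on $H_{u,s}$ is $0$. It is also the sum of $\hat\varphi$ over the characters trivial on $H_{u,s}$. As $\hat\varphi(0)=1$, one of these characters belongs to $\Xi$. ∎

COROLLARY 11. *Suppose $X$ is finite dimensional and $\lambda>0$.*

(a) *If $p\ne2$ and the norm is smooth or strictly convex, then every lattice is determining.*

(b) *If $p=2$ and $X=\ell^q_n$, with $n\ge2$, $1<q<\infty$, and $q\ne2$, then every lattice is a sampling set.*

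*Proof.* (a) By duality, assume that the norm is smooth, so that $\nabla k$ is continuous and onto. Let $\Xi$ be finite. The points $u$ such that $\langle\nabla k(u),b\rangle\ne0$ for all nonzero $b$ occurring in $\Xi$ form a nonempty open set. Some $u$ in that set also has $\langle a,u\rangle\ne0$ for all nonzero $a$ occurring in $\Xi$. At this point (6) fails for all of $\Xi$.

(b) Suppose $\langle a,u\rangle=\langle\nabla k(u),b\rangle$ on the open positive orthant, and hence on its closure. Take $u$ with $u_j=1$, $u_i=t$, and all other coordinates zero. As $t\downarrow0$,

$$\lambda(a_j+ta_i)=b_j+b_it^{q-1}+O(t^q).$$

Since $q\neq2$, this forces $b_i=0$. Thus $b=0$, and then $a=0$. By analyticity, each nonzero element of $\Lambda^\circ$ satisfies (6) only on a null subset of the orthant. Choose $u$ in the open orthant outside all these sets, and let $s:=\nabla k(u)$. By Kronecker's theorem, $\{\pi(tu,-ts)\mid t\ge1\}$ is dense.

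The function $K$ is $C^2$ near $(u,s)$, where it takes its minimum $0$, and it is homogeneous of degree $2$. Hence $K(tu+\xi,ts+\eta)\le C(\|\xi\|^2+\|\eta\|^2)$ for small $\xi,\eta$, uniformly in $t\ge1$. Together with the density, this gives $K_\Lambda\equiv0$. ∎

*Remark 12.* For the Euclidean norm and $p=2$,

$$K(y-x,v-w)=\frac1{2\lambda}\|y+\lambda w-x-\lambda v\|^2.$$

So $\mathbb Z^n\times\mathbb Z^n$ is a sampling set when $\lambda$ is irrational, and it is not determining when $\lambda$ is rational. For the maximum norm and $n\ge2$, this lattice is resonant for all $p$ and $\lambda$, because $s\in\partial k(u)$ implies $s_1s_2=0$ or $u_1=\pm u_2$.

It is observed in [3, Remark 7] that the slope adds nothing to the distance in the quadratic Hilbert case. For sampling it is needed even there. If $A$ is a lattice in a finite-dimensional $X$, then $(A\times\{0\})+G$ is a locally finite union of nowhere dense sets. So $A\times\{0\}$ is never determining.

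We end with the distances. Let $S_\rho$ be the part of $S$ where $\|x\|,\|v\|\le\rho$. For $\rho$ large enough that $S_\rho\neq\emptyset$, put

$$d^S_\rho(f,g):=\sup_{S_\rho}|f^\#-g^\#|.$$

For a lattice, this is a maximum of finitely many numbers. On a reflexive space, [3, Proposition 2] states that $f^\#(x,v)+(f^*)^\#(v,x)=\langle v,x\rangle$, where the second approximate is formed with $k^*$. Hence conjugation is still an isometry:

$$d^S_\rho(f,g)=d^{S^t}_\rho(f^*,g^*).$$

In the situations below, one grid and one approximate give the same convergence as the entire family of distances in [3]. In particular, by [3, Theorem 8], this convergence implies Mosco-epi-convergence.

THEOREM 13. *Suppose $X$ is reflexive and $S=A\times B$ is a grid. Suppose also that $k$ or $k^*$ satisfies* (C), *or that $X$ is finite dimensional and $S$ is a sampling set. Then, for $f,f^1,f^2,\ldots$ in $\Gamma_0(X)$, we have $d^S_\rho(f^\nu,f)\to0$ for all $\rho$ if and only if*

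$$d^{\#;\theta}_{\mu,\rho}(f^\nu,f)\to0\qquad\text{for all }1<\theta<\infty,\ \mu>0,\ \rho>0.$$

*Proof.* Only the direct implication needs an argument. First, for each $\sigma>0$,

$$\omega(\sigma,\rho):=\sup_{\|y\|,\|w\|\le\sigma}K_{S_\rho}(y,w)\to0\qquad\text{as }\rho\to\infty.$$

In finite dimensions this is Dini's theorem for upper semicontinuous functions. If $k$ satisfies (C), use (2) and the proof of Proposition 4, with $f=\langle w,\cdot\rangle$, $c=f(y)$, and $L=\sigma$. The pair $(x,v)$ chosen there stays in a bounded set that depends only on $\sigma$ and $\varepsilon$. If $k^*$ satisfies (C), transpose.

Next, fix $(x_0,v_0)\in S$, and let $(y^\nu,w^\nu)$ be an optimal pair for $f^\nu$ at this point. Let $\xi$ be a unit functional norming $y^\nu-x_0$. With $r$ a radius for the net $B$, choose $v\in B$ within $r$ of $v_0+(r+1)\xi$. Then

$$\|y^\nu-x_0\|\le\langle v-v_0,y^\nu-x_0\rangle\le(f^\nu)^\#(x_0,v_0)-(f^\nu)^\#(x_0,v).$$

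The right side is bounded in $\nu$, by the hypothesis and because approximates are bounded on bounded sets [3, Proposition 1]. So the $y^\nu$ are bounded. The $w^\nu\in v_0-\partial k(y^\nu-x_0)$ are then bounded too.

Now fix $\theta,\mu,\rho_0$, and mark by a tilde the approximates of order $\theta$ and parameter $\mu$. Their kernel grows superlinearly, and $f^\nu\ge f^\nu(y^\nu)+\langle w^\nu,\cdot-y^\nu\rangle$. Hence, for $\|x\|,\|v\|\le\rho_0$, the optimal pairs of $f^\nu$ and of $f$ for this kernel are bounded by some $\sigma$ independent of $\nu$.

Let $g,h$ be $f^\nu,f$ in either order, and fix such a point $(x,v)$. Let $y$ be the minimizer in an optimal pair for $h$. Let $\ell\le g$ be the supporting affine function given by an optimal pair for $g$, so that $\tilde g(x,v)=\tilde\ell(x,v)$. Then

$$\tilde g(x,v)-\tilde h(x,v)\le\ell(y)-h(y)\le d^S_\rho(g,h)+\omega(\sigma,\rho).$$

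The second inequality follows from (2), since $\ell^\#\le h^\#+d_\rho^S(g,h)$ on $S_\rho$. Therefore

$$\limsup_\nu d^{\#;\theta}_{\mu,\rho_0}(f^\nu,f)\le\omega(\sigma,\rho),$$

and it remains to let $\rho\to\infty$. ∎
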